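\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diag}{diag}
\def\tr{\mathsf T}
\def\cS{\mathcal S}\def\cZ{\mathcal Z}\def\cN{\mathcal N}\def\cR{\mathcal R}
\def\cO{\mathcal O}\def\eps{\varepsilon}

\title{Exact Discrete Eigen-Decompositions and Fast Maxwell Solvers\\
on Unions of Boxes in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Jia, Cao, Li and Zhang diagonalized the lowest-order edge element Maxwell
operator on a uniformly meshed rectangle and obtained an $\cO(N\log N)$ solver,
where $N$ is the size of the mesh. We extend both results to edge elements of any
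fixed order on unions of a fixed number of boxes in two and three dimensions, where
variables no longer separate. The coefficients are constant on each box and satisfy
a splitting condition that holds for homogeneous and layered media. We describe all
eigenfunctions with nonzero eigenvalue by an explicit secular matrix and prove that
this matrix has low displacement rank. On piecewise uniform meshes, a well-posed
source problem with essential, natural or impedance conditions is then solved exactly
in $\cO(N\log N)$ operations and $\cO(N)$ storage, at any frequency and with the
discrete Gauss law. The setup costs $\cO(N^{1/2}\log^2N)$ operations in two dimensions
and $\cO(N^{1.13})$ in three. In two dimensions and without impedance conditions, the
eigenvalue of any prescribed index costs only $\cO(N^{1/2}\log^2N)$ operations per bit.
For staircase approximations of planar Lipschitz domains and interfaces, an exact
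$\cO(N\log^4N)$ solver is obtained without the splitting condition. All counts are in
exact arithmetic with the one-dimensional eigen-data given; floating-point stability
is not claimed.
\end{abstract}

\noindent\textit{Keywords:} Maxwell's equations, edge elements, eigen-decomposition,
fast solver, displacement rank.

\section{Introduction}

Static and time-harmonic electromagnetic fields in a domain
$\Omega\subset\mathbb R^d$, $d=2,3$, are governed by
\begin{equation}\label{pde}
\curl(\beta\curl\bm u)+\alpha\eps\bm u+\eps\nabla p=\bm f,\qquad
\nabla\cdot(\eps\bm u)=\rho .
\end{equation}
Here $\beta,\eps>0$ describe the medium, $\alpha\in\mathbb C$, and $p$ is the multiplier
for the Gauss law. Each part of the boundary carries an essential, a natural or an
impedance condition. The resonances of a cavity solve
\begin{equation}\label{pde-eig}
\curl(\beta\curl\bm u)=\lambda\eps\bm u .
\end{equation}
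We discretize both problems by N\'ed\'elec elements \cite{Ned} in Kikuchi's mixed form
\cite{Kik}, with $\cO(n)$ cells in each direction, and write $N=n^d$.

For a uniformly meshed rectangle, constant coefficients and the lowest order, Wang
et al.\ \cite[Theorems 3.1 and 5.1]{WJCLZ} list all discrete eigenpairs and derive an
$\cO(N\log N)$ solver. Lin, Li and Yang \cite{LLY} diagonalize a spectral
discretization on a square or a cube with dense transforms, and the continuous modes of
product domains are described in \cite{CD}. For scalar equations on a box there are fast
solvers for high-order elements \cite{ZZ,KOP} and for absorbing boundary conditions
\cite{TW}. All these methods rest on separation of variables. It fails on an L-shaped
domain, in a Fichera corner, and in general for the Maxwell system in a cube with
impedance walls.

The classical exact methods for such problems are the capacitance matrix method
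\cite{BDGG} and nested dissection \cite{Geo}. Both factor a dense matrix of order
$n^{d-1}$. Let $\omega\in(2,3]$ be an admissible exponent of matrix multiplication; one
may take $\omega=2.38$. The factorization costs about $N^{\omega/2}$ operations for $d=2$
and $N^{2\omega/3}$ for $d=3$. For $d=3$ the storage and each later solve cost about
$N^{4/3}$. Auxiliary space preconditioners \cite{HX}, interface preconditioners
\cite{KW} and rank-structured factorizations \cite{MO} are cheaper, but they work to a
tolerance, and their cost generally grows with the frequency. Eigenvalues of coupled
structures are classically described by secular matrices \cite{WS} and located by
inertia counts \cite{WW}. A count needs such a factorization again, possibly a
compressed one \cite{XXH}.

The purpose of this paper is to show that the exact theory of \cite{WJCLZ} survives
without separation of variables. We diagonalize each box and couple the boxes by
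multipliers on the faces, as in \cite{FR}. The new ingredient is the identity
\eqref{disp}. It shows that the resulting face matrix intertwines an almost diagonal
matrix with its transpose, up to a term whose rank is of the order of the number of
unknowns on the corners ($d=2$) or edges ($d=3$) of the boxes. Known algorithms for
structured matrices \cite{Morf,BA,BJMS} can then be applied.

Fix the polynomial degree and the number of boxes, assume the splitting condition (H) of
Section~\ref{sec:spaces}, and put
\[
C_2(n)=n\log^2n,\qquad C_3(n)=n^{\omega+1}\log^2n .
\]
In the exact arithmetic model of Section~\ref{sec:not}, our results are as follows.
\begin{itemize}
\item[(1)] Without impedance faces, all eigenpairs with $\lambda\ne0$ are described by
an explicit matrix of order $\cO(n^{d-1})$ and displacement rank $\cO(n^{d-2})$
(Theorem~\ref{thm:eig}). The $j$-th eigenvalue costs $\cO(C_d(n))$ operations per bit,
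for every $j$ (Theorem~\ref{thm:count}). For $d=2$ this is far below the number of
unknowns.
\item[(2)] After a setup of $\cO(C_d(n))$ operations, a well-posed source problem is
solved exactly with $\cO(N)$ storage. A solve costs $\cO(N\log N)$ operations on piecewise
uniform meshes and $\cO(N\log^2N)$ on arbitrary tensor meshes, uniformly in $\alpha$
(Theorem~\ref{thm:source}). For $d=2$ and piecewise uniform meshes, the total cost is
thus that of \cite{WJCLZ} for a rectangle. For $d=3$ the setup remains superlinear.
\item[(3)] On uniform meshes, (H) and the bound on the number of boxes can be replaced
by a box-counting condition on the boundary and the material interfaces. An exact solve
then costs $\cO(N\log^4N)$ operations for $d=2$ and $\cO(N^{4/3}\log^4N)$ for $d=3$
(Theorem~\ref{thm:general}).
\end{itemize}

Section~\ref{sec:pre} introduces the schemes and the fast transforms.
Section~\ref{sec:eig} derives the eigen-decomposition and its structure.
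Sections~\ref{sec:source} and~\ref{sec:count} give the solvers for the source and
eigenvalue problems. Section~\ref{sec:general} treats general domains and media, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}\label{sec:not}

The pairing $(\cdot,\cdot)$ is the bilinear $L^2$ product, and $\tr$ denotes
transposition without conjugation. For $d=2$, $\curl\bm u=\partial_1u_2-\partial_2u_1$.
We put
\[
m=n^{d-1},\qquad r=n^{d-2},\qquad\text{so that}\qquad C_d(n)=r^{\omega-1}m\log^2n .
\]
We count exact arithmetic operations on complex numbers and comparisons of real numbers.
Roots of unity and the $\cO(n)$ one-dimensional eigen-data of Lemma~\ref{lem:1d} are
regarded as given, just as the numbers $\cos(j\pi/n)$ are in \cite{WJCLZ}. Constants in
operation counts depend only on $\omega$, the degree and the number of boxes.

We use two standard facts \cite{Pan}. A polynomial of degree $t$ is evaluated at $t$
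points in $\cO(t\log^2t)$ operations. The transpose of a linear map can be applied at the
same order of cost as the map itself.

\subsection{Approximation spaces and numerical schemes}\label{sec:spaces}

Cut each coordinate axis into intervals, and give each interval a mesh of at most $n$
cells. The mesh is \emph{piecewise uniform} if it is uniform on each interval. A
\emph{block} is a product $b=I_1\times\dots\times I_d$ of such intervals, and $\Omega$ is a
union of a fixed number of blocks. Each $(d-1)$-dimensional face of a block is either an
\emph{interface} between two blocks or a boundary face. A boundary face is
\emph{essential}, \emph{natural} or of \emph{impedance} type. A face between two blocks
may also be treated as two boundary faces, which models a screen. The blocks are assumed
to be connected through interfaces.

Fix $\ell\ge1$. Let $X(I)$ be the continuous piecewise polynomials of degree $\ell$ on
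$I$, and $X'(I)$ the space of their derivatives. Put $S(b)=\bigotimes_iX(I_i)$. The
N\'ed\'elec space $U(b)$ consists of the fields whose $i$-th component lies in the same
product with $X(I_i)$ replaced by $X'(I_i)$.

The space $U_h\subset\prod_bU(b)$ consists of the fields whose tangential traces
$\bm u_\tau$ agree on interfaces and vanish on essential faces. The space
$S_h\subset\prod_bS(b)$ consists of the functions whose traces agree on interfaces and
vanish on essential and impedance faces. Then $\nabla S_h\subset U_h$.

Let $\beta,\eps$ be positive constants on each block, let
$\gamma_F\in\mathbb C\setminus\{0\}$ for each impedance face $F$, and set
\[
a(\bm u,\bm w)=(\beta\curl\bm u,\curl\bm w)+\sum_F\gamma_F(\bm u_\tau,\bm w_\tau)_F .
\]
Note that $a(\bm u,\nabla q)=0$ for $q\in S_h$. The scheme for \eqref{pde} is to find
$(\bm u,p)\in U_h\times S_h$ such that
\begin{subequations}\label{src}
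\begin{align}
a(\bm u,\bm w)+\alpha(\eps\bm u,\bm w)+(\eps\nabla p,\bm w)&=(\bm f,\bm w)
&&\forall\,\bm w\in U_h,\label{src-a}\\
(\eps\bm u,\nabla q)&=-(\rho,q)&&\forall\,q\in S_h.\label{src-b}
\end{align}
\end{subequations}
The data are the load vectors of $\bm f$ and $\rho$ on each block. If $1\in S_h$, we
require $(\rho,1)=0$ and take $p$ modulo constants. We call \eqref{src} \emph{well posed}
if zero data imply $\bm u=0$ and $\nabla p=0$.

When there are no impedance faces, the scheme for \eqref{pde-eig} is
\begin{equation}\label{eig}
a(\bm u,\bm w)=\lambda(\eps\bm u,\bm w)\qquad\forall\,\bm w\in U_h .
\end{equation}
Its eigenvalues, with multiplicity, are $0\le\lambda_1\le\lambda_2\le\cdots$.

Write $\kappa_b=\eps_b/\beta_b$. The splitting condition is the following.
\begin{itemize}
\item[(H)] There are real numbers with $\kappa_b=\kappa_b'+\kappa_b''$ such that
$\kappa'$ does not jump across interfaces parallel to the $x_1$-axis, and $\kappa''$ does
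not jump across interfaces normal to it.
\end{itemize}
It holds if $\eps/\beta$ is constant, or depends only on $x_1$, or does not depend on
$x_1$. It places no restriction on the shape of $\Omega$ or on the boundary conditions.

\subsection{Discrete transforms and structured matrices}

On an interval $I=[0,L]$, let $\phi_0,\phi_1,\dots$ be a real orthonormal basis of $X(I)$
with
\[
(\phi_j',v')=s_j^2(\phi_j,v)\quad\forall\,v\in X(I),\qquad 0=s_0<s_1\le s_2\le\cdots .
\]
Then $\psi_j=\phi_j'/s_j$, $j\ge1$, is an orthonormal basis of $X'(I)$.

\begin{lemma}\label{lem:1d}
The numbers $s_j$ are distinct. Expansions in $(\phi_j)$ or $(\psi_j)$ are converted to
the local finite element bases in $\cO(n\log^2n)$ operations, and in $\cO(n\log n)$
operations if the mesh of $I$ is uniform. The same bounds hold for the transposed maps.
\end{lemma}

\begin{proof}
Consider a cell $[0,h]$ and $\lambda\ge0$. Given numbers $c$ and $t$, we claim that exactly
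one polynomial $\phi$ of degree at most $\ell$ satisfies
\begin{equation}\label{cell}
\phi(0)=c,\qquad(\phi',v')-\lambda(\phi,v)=-t\,v(0)
\quad\text{whenever }\deg v\le\ell,\ v(h)=0 .
\end{equation}
This is a square real system. If $c=t=0$, the choice $v=(h-x)\phi'$ gives
$\int_0^h(\phi'^2+\lambda\phi^2)+h\phi'(0)^2=0$, so $\phi=0$. This proves the claim.

An eigenfunction satisfies \eqref{cell} on the first cell with $t=0$. On the next cell it
satisfies \eqref{cell} with the new data $\phi(h)$ and $(\phi',v')-\lambda(\phi,v)$,
computed on the previous cell with $v=x/h$, and so on. Hence it is determined by its value
at $0$, and the eigenvalues are simple.

By Cramer's rule, the passage through cell $i$ is a $2\times2$ matrix $M_i(\lambda)$ of
rational functions of bounded degree without poles in $[0,\infty)$. A functional $g$,
given by its values on the local basis, therefore satisfies
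\[
g(\phi_j)=\phi_j(0)\sum_i g_i(s_j^2)\,M_{i-1}(s_j^2)\cdots M_1(s_j^2)\,\bm e_1 ,
\]
where the row vectors $g_i(\lambda)$ are of the same kind. Binary splitting forms this sum
as one rational function of degree $\cO(n)$ in $\cO(n\log^2n)$ operations. Multipoint
evaluation gives all $g(\phi_j)$. This is the transposed conversion.

Now let the mesh be uniform; we may take $n$ to be its number of cells. The even
$2L$-periodic extension of $\phi_j$ is an eigenfunction of the periodic problem. The
average of the shifts by $\pm h$ commutes with that problem and preserves evenness. By
simplicity, it multiplies $\phi_j$ by a scalar. The $2n$-th power of the shift is the
identity, so the scalar is $\cos\theta_j$ with $\theta_j\in\{0,\pi/n,\dots,\pi\}$.
Consequently
\[
\phi_j(ih+x)=\cos(i\theta_j)\,v_j(x)+\sin(i\theta_j)\,w_j(x),\qquad0\le x\le h,\quad
i=0,\dots,n-1,
\]
with polynomials $v_j,w_j$ of degree at most $\ell$. After terms with equal $\theta_j$ are
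collected, an expansion is evaluated by $\cO(\ell)$ sine and cosine transforms.

Expansions in $\psi_j$ need one more scaling and a local differentiation.
\end{proof}

The eigen-data used below are the $s_j$, the end values of the $\phi_j$ and, on uniform
meshes, $\theta_j,v_j,w_j$. On a uniform mesh they come from quasi-periodic eigenproblems
of order $\ell$ on one cell. For $\ell=1$ they are explicit: $\theta_j=j\pi/n$ and
$s_j^2=6h^{-2}(1-\cos\theta_j)/(2+\cos\theta_j)$.

Lemma~\ref{lem:1d} collects known ideas. The uniqueness in \eqref{cell} goes back to
\cite{BSTV}, the uniform transform is of the type in \cite{ZZ}, and the nonuniform one
follows the method of \cite{DHR}.

\begin{lemma}\label{lem:cauchy}
For $\cO(n)$ complex numbers $x_i,y_j,c_j$, all sums
$\sum_{j:\,y_j\ne x_i}c_j/(x_i-y_j)$ are computed in $\cO(n\log^2n)$ operations.
\end{lemma}

\begin{proof}
Merge equal $y_j$ after sorting, and form $\sum_jc_j/(x-y_j)=p(x)/q(x)$ with
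$q=\prod_j(x-y_j)$ by binary splitting. The required value is $p(x_i)/q(x_i)$ if
$q(x_i)\neq0$. It is $(p'(x_i)-c_jq''(x_i)/2)/q'(x_i)$ if $x_i=y_j$. Now use multipoint
evaluation.
\end{proof}

Let $J$ be the down-shift matrix, $J\bm e_i=\bm e_{i+1}$, with last column zero. A
\emph{generator of length $\varrho$} of a matrix $A$ of order $t\ge\varrho$ consists of a
factorization of $J_1A-AJ_2$ with inner dimension $\varrho$, where
$J_1,J_2\in\{J,J^\tr\}$, together with the first and last rows and columns of $A$. Given a
generator, one multiplies $A$ by a vector in $\cO(\varrho t\log t)$ operations \cite{Pan}.
One multiplies it by a $t\times\varrho$ matrix in $\cO(\varrho^{\omega-1}t\log t)$
operations, deterministically \cite[Theorem 2]{BJMS}.

\begin{lemma}\label{lem:mba}
Let $H$ be invertible of order $t$, with a generator of length $\varrho$ for $J^\tr H-HJ$.
A generator of $H^{-1}$ of length $\cO(\varrho)$ is computed deterministically in
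$\cO(\varrho^{\omega-1}t\log^2t)$ operations. If all leading principal minors of $H$ are
nonzero, the pivots of Gaussian elimination on $H$ are obtained at the same cost.
\end{lemma}

\begin{proof}
If the leading minors are nonzero, use the recursion of Morf and Bitmead--Anderson
\cite{Morf,BA}, \cite[Chapter 5]{Pan}: invert the leading half, then its Schur complement,
and assemble the inverse. Every matrix to be inverted is the inverse of a trailing block
of the inverse of a leading block of $H$. Its displacement rank is therefore
$\varrho+\cO(1)$, and its generator can be compressed to that length. Each step needs
$\cO(1)$ products of the kind quoted above. Matrices of order at most $\varrho$ are
factored densely, which yields all the pivots. Summing over the levels gives the bound.

In general, apply the recursion to $H^*H$, which is positive definite and has a generator
of length $\cO(\varrho)$. Then use $H^{-1}=(H^*H)^{-1}H^*$.
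\end{proof}

\section{Exact eigen-decompositions of the discrete Maxwell problem}\label{sec:eig}

\subsection{A single block}

For a multi-index $k=(k_1,\dots,k_d)$ let $s=s(k)=(s_{k_1},\dots,s_{k_d})^\tr$, where each
factor refers to its own interval. The functions
\[
\Phi_k=\prod_j\phi_{k_j}(x_j),\qquad
\Psi_{k,i}=\psi_{k_i}(x_i)\prod_{j\ne i}\phi_{k_j}(x_j)\,\bm e_i\quad(k_i\ge1)
\]
are orthonormal bases of $S(b)$ and $U(b)$. The coefficients $\hat u_k$ of a field lie in
\[
V_k=\{v\in\mathbb C^d:\ v_i=0\text{ if }k_i=0\},
\]
and $s(k)\in V_k$. Differentiation gives $\nabla\Phi_k=\sum_is_{k_i}\Psi_{k,i}$. The
coefficients of $\partial_iu_j-\partial_ju_i$ in the corresponding orthonormal product
basis are $s_{k_i}\hat u_{k,j}-s_{k_j}\hat u_{k,i}$. Hence
\begin{equation}\label{block}
(\curl\bm u,\curl\bm w)_b=\sum_k\hat w_k^\tr\big(|s|^2I-ss^\tr\big)\hat u_k .
\end{equation}
So an isolated block with natural conditions has, for each $k\ne0$, the eigenvalue
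$|s|^2/\kappa_b$ on $V_k\cap s^\perp$ and the eigenvalue $0$ on the span of $s$. For $d=2$,
$\ell=1$ and a uniform mesh this is \cite[Theorem 5.1]{WJCLZ}. The same computation with
Dirichlet eigenfunctions and a constant $\psi_0$ gives \cite[Theorem 3.1]{WJCLZ}.

\subsection{The secular matrix}\label{sec:secular}

We treat three symmetric problems together. The first gives the eigenproblem, and the
other two are needed for the Gauss law. Their bilinear forms are
\begin{align*}
\text{(I)}\quad&a(\bm u,\bm w)-\lambda(\eps\bm u,\bm w)&&\text{on }U_h,\quad\lambda\ne0,\\
\text{(II)}\quad&(\eps\nabla p,\nabla q)&&\text{on }S_h,\\
\text{(III)}\quad&a(\bm u,\bm w)+(\eps\nabla\sigma,\bm w)+(\eps\bm u,\nabla q)
-(\eps^2\beta^{-1}\sigma,q)&&\text{on }U_h\times S_h .
\end{align*}
Problem (III) is a weighted mixed vector Laplacian \cite{AFW}. In (II) and (III) we put
$\lambda=0$.

Drop the face terms and all conditions on traces. By \eqref{block}, each form becomes a
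block diagonal matrix $T$ with one small block for each \emph{mode} $(b,k)$. We pair it
with a symmetric block diagonal matrix $Q$:
\begin{align*}
\text{(I)}\quad&T=\beta\big((|s|^2-\kappa\lambda)I-ss^\tr\big),
&&Q=\beta^{-1}\big(I-ss^\tr/(\kappa\lambda)\big),\\
\text{(II)}\quad&T=\eps|s|^2,&&Q=\eps^{-1},\\
\text{(III)}\quad&T=\begin{pmatrix}\beta(|s|^2I-ss^\tr)&\eps s\\
\eps s^\tr&-\eps^2/\beta\end{pmatrix},
&&Q=\begin{pmatrix}\beta^{-1}I&\eps^{-1}s\\ \eps^{-1}s^\tr&0\end{pmatrix}.
\end{align*}
The vector parts are restricted to $V_k$. In each case $Q$ is a polynomial of degree at
most two in $s$, and multiplication shows that
\begin{equation}\label{TQ}
TQ=QT=(|s|^2-\kappa_b\lambda)I .
\end{equation}

On a face $x_i=\xi$, the tangential or scalar trace of a basis function is either zero or
$\phi_{k_i}(\xi)$ times an orthonormal face basis function, indexed by $(k_j)_{j\ne i}$ and
a component. Two blocks with a common interface have the same face basis. Using these
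bases, let $B$ be the real matrix with two kinds of rows.
\begin{itemize}
\item \emph{Constraint rows} give the jumps and traces that must vanish in $U_h$ or $S_h$.
\item \emph{Impedance rows} give $\bm u_\tau$ on the impedance faces.
\end{itemize}
Let $Y_0$ be diagonal, with entries $\gamma_F^{-1}$ on impedance rows and $0$ elsewhere.

The constraints may be redundant. Let the columns of the real matrix $K$ be a basis of the
vectors $y\in\ker B^\tr$ that vanish on the impedance rows. In the local finite element
bases, the constraints decouple into one system of bounded size for each degree of
freedom. Only the $\cO(r)$ degrees of freedom on the relative boundaries of faces can give
redundancy. We may therefore take $K=F^\tr K_0$, where $K_0$ has $\cO(r)$ columns and
$\cO(r)$ nonzero entries, and $F$ converts face expansions to the local bases. By
Lemma~\ref{lem:1d}, products with $K$ and $K^\tr$ cost $\cO(m\log^2n)$.

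Put $Y=Y_0+cKK^\tr$, with $c=-1/\lambda$ in (I) and $c=1$ otherwise. For a blockwise load
$g$ consider
\begin{equation}\label{saddle}
Tx+B^\tr y=g,\qquad Bx=Yy .
\end{equation}
Since $K^\tr B=0$ and $K^\tr Y_0=0$, the second equation forces $K^\tr y=0$. It then says
that $x$ satisfies the constraints and that $y=\gamma_F\bm u_\tau$ on the impedance rows.
The first equation can be solved for the remaining entries of $y$ exactly when the
residual of $x$ annihilates the conforming space. These entries are determined up to the
range of $K$, and $K^\tr y=0$ fixes them. Hence $(x,y)\mapsto x$ is a bijection from the
solutions of \eqref{saddle} to those of the conforming problem.

Call a mode \emph{resonant} if $|s(k)|^2=\kappa_b\lambda$. The subscripts $\cR$ and $\cN$
denote resonant and nonresonant modes. By Lemma~\ref{lem:1d}, for given $b$ and
$k_2,\dots,k_d$ at most one $k_1$ is resonant. So there are $\cO(m)$ resonant modes, and
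binary search finds them in $\cO(m\log n)$ operations. By \eqref{TQ}, $T_\cN$ is
invertible. Eliminating
\begin{equation}\label{back}
x_\cN=T_\cN^{-1}\big(g_\cN-B_\cN^\tr y\big)
\end{equation}
leaves a symmetric system of order $\cO(m)$:
\begin{equation}\label{secular}
\cS\begin{pmatrix}y\\x_\cR\end{pmatrix}
=\begin{pmatrix}B_\cN T_\cN^{-1}g_\cN\\-g_\cR\end{pmatrix},\qquad
\cS=\begin{pmatrix}Y+G&-B_\cR\\-B_\cR^\tr&-T_\cR\end{pmatrix},\qquad
G=B_\cN T_\cN^{-1}B_\cN^\tr .
\end{equation}
We call $\cS=\cS(\lambda)$ the \emph{secular matrix}.

\begin{lemma}\label{lem:matvec}
A product of $\cS$ with a vector costs $\cO(m\log^2n)$ operations.
\end{lemma}

\begin{proof}
The matrices $B_\cR$, $T_\cR$ and $Y_0$ have $\cO(m)$ nonzero entries, and $K$ was treated
above. By \eqref{TQ}, $G$ is a sum of $\cO(1)$ terms, one for each block, ordered pair of
its faces, pair of components and monomial of $Q$. Each term has the denominator
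$\sum_is_{k_i}^2-\kappa_b\lambda$, with zero denominators omitted, and a numerator that is
a product of functions of the single indices.

Suppose the two faces are normal to different axes. For each value of the remaining index,
if $d=3$, applying the term is one instance of Lemma~\ref{lem:cauchy}. Suppose they are
parallel. Then the term is diagonal in the face indices, and its $\cO(m)$ entries are sums
over the normal index. These are computed by $\cO(r)$ instances of the same lemma.
\end{proof}

\subsection{Displacement structure}

Assume (H), or $\lambda=0$. Write $B=B'+B''$, where $B'$ keeps the rows of the faces
parallel to the $x_1$-axis and $B''$ keeps those of the faces normal to it. Let $Z'$ and
$Z''$ be the diagonal matrices that multiply the mode $(b,k)$ by
\[
z'=s_{k_1}^2-\lambda\kappa_b'\qquad\text{and}\qquad
z''=\lambda\kappa_b''-\sum_{i\ge2}s_{k_i}^2 .
\]
By \eqref{TQ}, $Z'-Z''=TQ$. In particular $Z'_\cR=Z''_\cR=:Z_\cR$.

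On a parallel face, $z'$ depends only on the face index and has the same value from both
sides. On a normal face the same is true of $z''$. These values define a diagonal matrix
$Z$ on the rows of $B$, with
\begin{equation}\label{intertwine}
ZB'=B'Z',\qquad ZB''=B''Z'' .
\end{equation}
Finally, put
\[
\cZ=\begin{pmatrix}Z&0\\D&Z_\cR\end{pmatrix},\qquad D=Q_\cR(B''_\cR)^\tr .
\]

\begin{lemma}\label{lem:disp}
We have
\begin{equation}\label{disp}
\cZ^\tr\cS-\cS\cZ=\diag\Big(B'Q(B'')^\tr-B''Q(B')^\tr+c\,(ZKK^\tr-KK^\tr Z),\ 0\Big).
\end{equation}
The right-hand side has a factorization with inner dimension $\cO(r)$, which is computed
in $\cO(rm\log^2n)$ operations.
\end{lemma}

\begin{proof}
The matrices $Z'$ and $Z''$ commute with $T$, and $(Z'_\cN-Z''_\cN)T_\cN^{-1}=Q_\cN$. So
\eqref{intertwine} gives
\[
ZG-GZ=B'_\cN Q_\cN(B''_\cN)^\tr-B''_\cN Q_\cN(B'_\cN)^\tr .
\]
Next, $T_\cR D=0$ by \eqref{TQ}, and $ZB_\cR=B_\cR Z_\cR$. Hence
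\[
\cS\cZ=\begin{pmatrix}(Y+G)Z-B_\cR D&-B_\cR Z_\cR\\-Z_\cR B_\cR^\tr&-T_\cR Z_\cR\end{pmatrix}.
\]
As $\cZ^\tr\cS=(\cS\cZ)^\tr$, only the upper left block of the difference can be nonzero.
It equals $Z(Y+G)-(Y+G)Z+B_\cR D-D^\tr B_\cR^\tr$, and
\[
B_\cR D-D^\tr B_\cR^\tr=B'_\cR Q_\cR(B''_\cR)^\tr-B''_\cR Q_\cR(B'_\cR)^\tr .
\]
These are exactly the resonant terms missing from $ZG-GZ$. Since $Y_0$ commutes with $Z$,
\eqref{disp} follows.

The matrix $B'Q(B'')^\tr$ is a sum of $\cO(1)$ terms, one for each block, pair of its faces
$x_i=\xi$ ($i\ne1$) and $x_1=\xi'$, pair of components and monomial of $Q$. For $d=2$ the
rows of such a term are indexed by $k_1$ and its columns by $k_i$. Its entries are a
constant times
\[
\big(\phi_{k_1}(\xi')s_{k_1}^{e}\big)\big(\phi_{k_i}(\xi)s_{k_i}^{e'}\big),
\qquad e,e'\in\{0,1,2\},
\]
so it has rank at most one. For $d=3$ the term is block diagonal in the third index, with
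$\cO(n)$ blocks of this form. Finally, $K$ has $\cO(r)$ columns.
\end{proof}

Let $\nu_1,\dots,\nu_M$ be the eigenvalues of all the isolated blocks, given by
\eqref{block}, together with one additional zero for each column of $K$ in problem (I).
Then $\dim U_h\le M=\cO(N)$. We can now state the eigen-decomposition.

\begin{theorem}\label{thm:eig}
Suppose that there are no impedance faces, and let $\cS(\lambda)$, $\lambda\ne0$, be the
secular matrix of problem {\rm(I)}.
\begin{itemize}
\item[\rm(a)] The number $\lambda$ is an eigenvalue of \eqref{eig} if and only if
$\cS(\lambda)$ is singular. The formula $x_\cN=-T_\cN^{-1}B_\cN^\tr y$ maps
$\ker\cS(\lambda)\ni(y,x_\cR)$ isomorphically onto the eigenspace, written in the bases
$\Psi_{k,i}$. These eigenfunctions satisfy $(\eps\bm u,\nabla q)=0$ for all $q\in S_h$. The
eigenspace of $0$ consists of the curl-free fields in $U_h$.
\item[\rm(b)] There is $c_*>0$ such that, whenever no mode is resonant,
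\begin{equation}\label{char}
\prod_j(\lambda_j-\lambda)=c_*\det\cS(\lambda)\prod_{i=1}^M(\nu_i-\lambda).
\end{equation}
\item[\rm(c)] Under {\rm(H)}, $\cS(\lambda)$ has order $\cO(n^{d-1})$ and satisfies
\eqref{disp}, with displacement rank $\cO(n^{d-2})$, uniformly in $\lambda$ and in the mesh.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), take $g=0$ in \eqref{saddle}--\eqref{secular}. Then test \eqref{eig} with
$\nabla q$ and with $\bar{\bm u}$. Part (c) is Lemma~\ref{lem:disp}.

For (b), write $T=A-\lambda\eps$, and put $\tilde A=\diag(\eps^{-1}A,0)$ and
$\tilde B=(B\eps^{-1/2},\,K)$. The real symmetric matrix $\tilde A$ has the eigenvalues
$\nu_i$, and
\begin{equation}\label{herglotz}
\cS(\lambda)=\tilde B(\tilde A-\lambda)^{-1}\tilde B^\tr .
\end{equation}
The range of $K$ is the orthogonal complement of the range of $B$. Hence $\tilde B$ is
surjective and $\ker\tilde B=\eps^{1/2}\ker B\times\{0\}$.

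Let $\Pi_1$ be an orthonormal basis of this kernel, so that $\Pi_1^\tr\tilde A\Pi_1$ has
the eigenvalues $\lambda_j$. Complete it by
$\Pi_2=\tilde B^\tr(\tilde B\tilde B^\tr)^{-1/2}$. Jacobi's identity for complementary
minors reads
\[
\det\big(\Pi_1^\tr(\tilde A-\lambda)\Pi_1\big)
=\det(\tilde A-\lambda)\,\det\big(\Pi_2^\tr(\tilde A-\lambda)^{-1}\Pi_2\big).
\]
This is \eqref{char} with $c_*=1/\det(\tilde B\tilde B^\tr)$.
\end{proof}

Parts (a) and (b) follow the classical pattern of Weinstein's determinant \cite{WS}.
Part (c) is what makes them algorithmic.

\section{Fast solver for source problems}\label{sec:source}

The eigenvalues of $\cZ$ are highly repeated for $d=3$, and $\cZ$ need not be
diagonalizable. We deal with both difficulties by a Vandermonde change of basis, a standard
device for structured matrices \cite{Pan}.

\begin{lemma}\label{lem:hankel}
Assume {\rm(H)} or $\lambda=0$. There is an invertible matrix $W$ such that products with
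$W$ and $W^\tr$ cost $\cO(m\log^2n)$, and $H=W^\tr\cS W$ has a generator of length $\cO(r)$
for $J^\tr H-HJ$. This generator is computed in $\cO(rm\log^2n)$ operations.
\end{lemma}

\begin{proof}
By \eqref{intertwine}, $DZ=Z_\cR D$. So $D$ links only indices with equal diagonal entries
of $\cZ$. It involves only normal faces and resonant modes, and it preserves
$(k_2,\dots,k_d)$. Hence $\cZ$ is a direct sum of matrices of bounded order, each of the
form $zI$ plus a matrix of square zero. Its Jordan chains have length at most two and are
found in $\cO(m)$ operations.

Each eigenvalue $z$ has multiplicity $\cO(r)$, because the $s_j$ of an interval are
distinct. On a parallel face, $z$ determines $k_1$. On a normal face, $z$ and $k_3$ (if
$d=3$) determine $k_2$. For the resonant modes of a block, both statements hold. After
sorting, we can therefore divide the chains into $\cO(r)$ groups, each with distinct
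eigenvalues.

For a group of total dimension $t$, let $v$ be the sum of the generating vectors of its
chains. Then $v,\cZ v,\dots,\cZ^{t-1}v$ is a basis of the span of the group. Let $W$ be the
concatenation of these bases. A product with $W$ evaluates one polynomial per group,
together with its derivative, at the eigenvalues of the group. This gives the cost of $W$
and $W^\tr$.

The matrix $E=\cZ W-WJ$ vanishes except in the last column of each group, and
\[
J^\tr H-HJ=W^\tr(\cZ^\tr\cS-\cS\cZ)W+W^\tr\cS E-E^\tr\cS W .
\]
By Lemma~\ref{lem:disp}, a generator of length $\cO(r)$ is obtained from $\cO(r)$ products
with $\cZ$, $W$, $W^\tr$ and $\cS$. Lemma~\ref{lem:matvec} completes the proof.
\end{proof}

If $\cS$ is invertible, Lemma~\ref{lem:mba} now gives a generator of $H^{-1}$ in
$\cO(C_d(n))$ operations. After that, $\cS^{-1}=WH^{-1}W^\tr$ is applied in
\begin{equation}\label{apply}
\cO(m\log^2n+rm\log n)\subset\cO(N\log N)
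\end{equation}
operations.

It remains to reduce \eqref{src} to problems (I)--(III). Taking $\bm w=\nabla q$ in
\eqref{src-a} and using \eqref{src-b}, we find
\begin{equation}\label{poisson}
(\eps\nabla p,\nabla q)=(\bm f,\nabla q)+\alpha(\rho,q)\qquad\forall\,q\in S_h ,
\end{equation}
which is problem (II). If $1\in S_h$, we add $1$ to the entry of $T$ belonging to the
constant mode of one block. The problem becomes nonsingular, and the test function $q=1$
shows that its solution solves \eqref{poisson}. That mode is resonant, so $\cS$ changes by
a matrix of rank one, and Lemma~\ref{lem:hankel} remains valid.

\begin{algorithm}[solution of \eqref{src}]\label{alg:source}
Prepare $W$ and a generator of $H^{-1}$ for problem (II). Do the same for problem (I) with
$\lambda=-\alpha$ if $\alpha\neq0$, and for problem (III) if $\alpha=0$. Then, for each
right-hand side:
\begin{enumerate}
\item Transform the loads to the bases $\Psi_{k,i}$ and $\Phi_k$.
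\item Solve \eqref{poisson} for $p$ by \eqref{secular} and \eqref{back}.
\item If $\alpha\ne0$, solve (I) in the same way with the load
$(\bm f-\eps\nabla p,\bm w)$. If $\alpha=0$, solve (III) with the load
$(\bm f-\eps\nabla p,\bm w)-(\rho,q)$.
\item Transform $\bm u$ and $p$ to the local bases.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:source}
Let \eqref{src} be well posed, and assume {\rm(H)} or $\alpha=0$. Then
Algorithm~\ref{alg:source} returns its exact solution. The setup costs $\cO(C_d(n))$
operations and leaves $\cO(n^{2d-3})$ stored numbers. Each right-hand side needs $\cO(N)$
storage, and $\cO(N\log N)$ operations on piecewise uniform meshes or $\cO(N\log^2N)$
operations on arbitrary tensor meshes. The constants do not depend on $\alpha$, $\beta$,
$\eps$ or $\gamma_F$.
\end{theorem}

\begin{proof}
Let $\alpha\ne0$. A solution of (I) satisfies \eqref{src-a}. Testing with $\nabla q$ and
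using \eqref{poisson} gives $\alpha(\eps\bm u,\nabla q)=-\alpha(\rho,q)$, which is
\eqref{src-b}. For zero data this argument and well-posedness show that (I) is nonsingular.

Let $\alpha=0$, and let $(\bm u,\sigma)$ solve (III). Test with
$(\bm w,q)=(\nabla\bar\sigma,0)$. By \eqref{poisson},
$(\eps\nabla\sigma,\nabla\bar\sigma)=0$, so $\sigma$ is constant. If $1\notin S_h$, this
constant is zero. Otherwise the test function $(0,1)$ and $(\rho,1)=0$ show that it is
zero. So $(\bm u,p)$ solves \eqref{src}. Again the case of zero data shows that (III) is
nonsingular.

By Section~\ref{sec:secular}, the secular matrices used are therefore invertible.
Lemmas~\ref{lem:hankel} and~\ref{lem:mba} give the cost of the setup and the $\cO(rm)$
stored numbers. Steps 1 and 4 consist of $\cO(m)$ one-dimensional transforms from
Lemma~\ref{lem:1d}. Products with $B$, $B^\tr$, $T_\cN^{-1}$ and the gradient cost $\cO(N)$.
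The two applications of $\cS^{-1}$ cost \eqref{apply}.
\end{proof}

\begin{remark}
Only the global problem has to be well posed. The number $-\alpha$ may be an eigenvalue of
any of the isolated blocks; the term $D$ in $\cZ$ accounts for this case. For static
problems, $\beta$ and $\eps$ may be arbitrary positive constants on the blocks.
\end{remark}

\section{Fast solver for the eigenvalue problem}\label{sec:count}

Assume (H) and that there are no impedance faces. We locate eigenvalues by a count in the
spirit of Wittrick and Williams \cite{WW}. We carry it out at a complex shift, where no
pivot can vanish.

Let $\operatorname{Im}\lambda>0$ or $\lambda=-1$. Then no mode is resonant, so $\cZ=Z$. On
each face, the diagonal of $Z$ is a fixed real vector plus a constant multiple of
$\lambda$. In Lemma~\ref{lem:hankel}, choose each group inside a single face and
independently of $\lambda$, and let $v$ have all entries $1$ on its group. By the binomial
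theorem, $W=W_0P$, where $W_0$ is real and independent of $\lambda$, and $P$ is unit upper
triangular. Hence $H$ has the same leading principal minors as
$H_0=W_0^\tr\cS(\lambda)W_0$.

By \eqref{herglotz}, $H_0$ is positive definite for $\lambda=-1$, and its imaginary part is
positive definite for $\operatorname{Im}\lambda>0$. So the leading minors are nonzero. The
$t$-th pivot $\pi_t(\lambda)$ equals $x^*H_0x$ for the vector $x$ with $x_t=1$, $x_i=0$ for
$i>t$, and $(H_0x)_i=0$ for $i<t$. Thus $\arg\pi_t\in(0,\pi)$ in the upper half-plane.

Taking arguments in \eqref{char}, we obtain for $\operatorname{Im}\lambda>0$
\begin{equation}\label{phase}
\Theta(\lambda):=-\frac1\pi\sum_j\arg(\lambda_j-\lambda)
=-\frac1\pi\sum_{i}\arg(\nu_i-\lambda)-\frac1\pi\sum_t\arg\pi_t(\lambda),
\end{equation}
with principal values. Indeed, both sides are continuous, they differ by an even integer,
and both tend to $0$ as $\lambda\to-1$.

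Let $\nu_*=\max_i\nu_i$. By the Rayleigh principle, all $\lambda_j$ lie in $[0,\nu_*]$.

\begin{algorithm}[the $j$-th eigenvalue of \eqref{eig}]\label{alg:eig}
Start with the bracket $[0,\nu_*]$. Repeat the following steps until its length is at most
$\delta$.
\begin{enumerate}
\item In the middle third of the bracket, find an interval $(x-\eta,x+\eta)$, $\eta>0$, that
contains no $\nu_i$.
\item Compute the pivots $\pi_t$ of $H$ at $\lambda=x+\mathrm i\eta/(4M)$.
\item Compute a number $\tilde\Theta$ within $1/12$ of
$\#\{i:\nu_i<x\}-\pi^{-1}\sum_t\arg\pi_t$.
\item If $\tilde\Theta>j-\frac12$, discard the right third of the bracket. Otherwise
discard the left third.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:count}
Assume {\rm(H)} and that there are no impedance faces. For every $1\le j\le\dim U_h$ and
$0<\delta\le\nu_*/2$, Algorithm~\ref{alg:eig} encloses $\lambda_j$ in an interval of length
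at most $\delta$ in $\cO\big(C_d(n)\log(\nu_*/\delta)\big)$ operations. The bound holds on
arbitrary tensor meshes and does not depend on $j$ or on spectral gaps.
\end{theorem}

\begin{proof}
For real $\mu$, the number $-\pi^{-1}\arg(\mu-\lambda)$ lies in $(0,1)$. If
$|\mu-x|\ge\eta$, it differs from the indicator of $\mu<x$ by at most $1/(4\pi M)$. Apply
this to the $\nu_i$ and the $\lambda_l$ in \eqref{phase}. Since $1/(4\pi)<1/12$, we get
\[
\#\{l:\lambda_l\le x-\eta\}-\tfrac14\ \le\ \tilde\Theta\ \le\
\#\{l:\lambda_l<x+\eta\}+\tfrac14 .
\]
So $\tilde\Theta>j-\frac12$ implies $\lambda_j<x+\eta$, and the opposite case implies
$\lambda_j>x-\eta$. The bracket therefore keeps $\lambda_j$ and shrinks by the factor $2/3$.

The number of $\nu_i$ in an interval is found in $\cO(m\log n)$ operations, by binary search
in $k_1$ for each $(b,k_2,\dots,k_d)$. In Step 1, repeatedly pass to the open half that
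contains fewer $\nu_i$. After $\cO(\log M)$ halvings none is left, so Step 1 costs
$\cO(m\log^2n)$. Step 2 costs $\cO(C_d(n))$ by Lemmas~\ref{lem:hankel} and~\ref{lem:mba}.
In Step 3, each of the $\cO(m)$ arguments is needed to an accuracy of order $1/m$. A
geometrically convergent series for the arctangent gives this in $\cO(\log n)$ operations.
\end{proof}

\begin{remark}
For fixed geometry and coefficients and piecewise uniform meshes, $\nu_*=\cO(n^2)$. For
$d=2$, any one eigenvalue is then found to accuracy $N^{-\cO(1)}$ in $\cO(N^{1/2}\log^3N)$
operations, and the whole spectrum in $\cO(N^{3/2}\log^3N)$.
\end{remark}

\section{Fast solver for general domains and media}\label{sec:general}

Lemma~\ref{lem:matvec} does not use (H). This gives an exact solver in a much wider
setting, at a higher cost. The decomposition that we use is refined towards the
interfaces, as in \cite{KW}.

Let $n$ be a power of two, and divide the unit cube into $n^d$ equal cells. Let $\Omega$ be
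a union of cells, connected through cell faces. Let $\beta$ and $\eps$ be positive constants
on each cell, and assign a boundary condition to each boundary face of a cell. Define
$U_h$, $S_h$ and \eqref{src} as before, by matching traces across cell faces. Let $\Sigma$
be the union of $\partial\Omega$ and the cell faces across which $\beta$ or $\eps$ jumps.
We assume that
\begin{equation}\label{boxcount}
\Sigma\text{ meets at most }c_0\,2^{(d-1)j}\text{ dyadic cubes of side }2^{-j},\qquad
0\le j\le\log_2n .
\end{equation}
This holds with $c_0$ independent of $n$ if $\Sigma$ lies within $\cO(1/n)$ of a fixed
finite union of compact Lipschitz graphs.

\begin{theorem}\label{thm:general}
Under \eqref{boxcount}, a well-posed problem \eqref{src} is solved exactly in
$\cO(n^{2d-2}\log^4n)$ operations, with a constant that depends only on $c_0$ and $\ell$.
\end{theorem}

\begin{proof}
Starting from the unit cube, subdivide every dyadic cube whose interior meets $\Sigma$.
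Take as blocks the resulting cubes that lie in $\Omega$. The coefficients are constant on
each of them. If block $b$ has $t_b$ cells per side, then \eqref{boxcount} gives
\[
\sum_bt_b^{d-1}=\cO(m\log n).
\]

Define $B$ and $Y_0$ as in Section~\ref{sec:secular}, but with an orthonormal basis on each
cell face contained in the boundary of a block. Then $B=RB_0$. Here $B_0$ gives the face
expansions of the traces of all blocks. The map $R$ consists of the transforms of
Lemma~\ref{lem:1d}, followed by local operations.

Take $Y=Y_0$. The multiplier in \eqref{saddle} need no longer be unique. However, the
system is solvable whenever the conforming problem is, and the component $x$ of any
solution solves the conforming problem. So the reduction to (I)--(III) in
Section~\ref{sec:source} applies, and it leads to two consistent systems \eqref{secular}
of order $\cO(m\log n)$.

Apply the proof of Lemma~\ref{lem:matvec} to each block. A product with $\cS$, or with
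$\cS^*=\overline{\cS}$, costs
\[
\cO\Big(\sum_bt_b^{d-1}\log^2(2t_b)\Big)=\cO(m\log^3n).
\]
In exact arithmetic, the conjugate gradient method \cite{HS} on the normal equations of a
consistent system reaches a solution in no more steps than the order of the system. This
costs $\cO(m^2\log^4n)$. The transforms in the blocks add $\cO(N\log N)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The exact eigen-decomposition of the edge element Maxwell operator extends from a
rectangle to unions of boxes in two and three dimensions, for every fixed order. Under the
splitting condition (H), the coupling of the boxes is described by a secular matrix of
displacement rank $\cO(n^{d-2})$. On piecewise uniform meshes this yields exact solves at
the cost of a fast Fourier transform, after a setup. For planar cavities it yields
eigenvalues at sublinear cost.

Three limitations remain. The three-dimensional setup costs $\cO(N^{(\omega+1)/3}\log^2N)$
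operations, which is $\cO(N^{4/3}\log^2N)$ with classical matrix multiplication. Media that
violate (H) are covered at nonzero frequency only by the slower
Theorem~\ref{thm:general}. Finally, the algorithms use Vandermonde bases, fast polynomial
arithmetic and the finite termination of conjugate gradients, all of which are sensitive to
rounding. The results are therefore statements about arithmetic complexity, and we report
no numerical experiments. A stable floating-point algorithm based on \eqref{disp} remains
to be developed.

\begin{thebibliography}{99}\small
\bibitem{AFW} D.~N. Arnold, R.~S. Falk, R. Winther, Finite element exterior calculus,
homological techniques, and applications, Acta Numer. 15 (2006) 1--155.
\bibitem{BSTV} M. Bernkopf, S. Sauter, C. Torres, A. Veit, Solvability of discrete
Helmholtz equations, IMA J. Numer. Anal. 43 (2023) 1802--1830.
\bibitem{BA} R.~R. Bitmead, B.~D.~O. Anderson, Asymptotically fast solution of Toeplitz and
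related systems of linear equations, Linear Algebra Appl. 34 (1980) 103--116.
\bibitem{BJMS} A. Bostan, C.-P. Jeannerod, C. Mouilleron, \'E. Schost, On matrices with
displacement structure: generalized operators and faster algorithms, SIAM J. Matrix Anal.
Appl. 38 (2017); arXiv:1703.03734.
\bibitem{BDGG} B.~L. Buzbee, F.~W. Dorr, J.~A. George, G.~H. Golub, The direct solution of
the discrete Poisson equation on irregular regions, SIAM J. Numer. Anal. 8 (1971) 722--736.
\bibitem{CD} M. Costabel, M. Dauge, Maxwell eigenmodes in product domains,
arXiv:1809.01509.
\bibitem{DHR} J.~R. Driscoll, D.~M. Healy, D.~N. Rockmore, Fast discrete polynomial
transforms with applications to data analysis for distance transitive graphs, SIAM J.
Comput. 26 (1997) 1066--1099.
\bibitem{FR} C. Farhat, F.-X. Roux, A method of finite element tearing and interconnecting
and its parallel solution algorithm, Int. J. Numer. Methods Eng. 32 (1991) 1205--1227.
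\bibitem{Geo} A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer.
Anal. 10 (1973) 345--363.
\bibitem{HS} M.~R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear
systems, J. Res. Nat. Bur. Standards 49 (1952) 409--436.
\bibitem{HX} R. Hiptmair, J. Xu, Nodal auxiliary space preconditioning in H(curl) and
H(div) spaces, SIAM J. Numer. Anal. 45 (2007) 2483--2509.
\bibitem{KW} B.~N. Khoromskij, G. Wittum, Numerical Solution of Elliptic Differential
Equations by Reduction to the Interface, Springer, 2004.
\bibitem{Kik} F. Kikuchi, Mixed and penalty formulations for finite element analysis of an
eigenvalue problem in electromagnetism, Comput. Methods Appl. Mech. Engrg. 64 (1987)
509--521.
\bibitem{KOP} K. Knook, S. Olver, I.~P.~A. Papadopoulos, Quasi-optimal complexity $hp$-FEM
for the Poisson equation on a rectangle, arXiv:2402.11299.
\bibitem{LLY} S. Lin, H. Li, Z. Yang, Highly efficient Gauss's law-preserving spectral
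algorithms for Maxwell's double-curl source and eigenvalue problems based on
eigen-decomposition, arXiv:2402.19125.
\bibitem{MO} P.-G. Martinsson, M. O'Neil, Fast direct solvers, arXiv:2511.07773.
\bibitem{Morf} M. Morf, Doubling algorithms for Toeplitz and related equations, Proc. IEEE
ICASSP, 1980, 954--959.
\bibitem{Ned} J.-C. N\'ed\'elec, Mixed finite elements in $\mathbb R^3$, Numer. Math. 35
(1980) 315--341.
\bibitem{Pan} V.~Y. Pan, Structured Matrices and Polynomials: Unified Superfast Algorithms,
Birkh\"auser, 2001.
\bibitem{TW} J. Toivanen, M. Wolfmayr, A fast Fourier transform based direct solver for the
Helmholtz problem, arXiv:1809.03808.
\bibitem{WJCLZ} L. Wang, L. Jia, Z. Cao, H. Li, Z. Zhang, Fast Maxwell solvers based on
exact discrete eigen-decompositions I. Two-dimensional case, arXiv:2503.09933.
\bibitem{WS} A. Weinstein, W. Stenger, Methods of Intermediate Problems for Eigenvalues,
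Academic Press, 1972.
\bibitem{WW} W.~H. Wittrick, F.~W. Williams, A general algorithm for computing natural
frequencies of elastic structures, Quart. J. Mech. Appl. Math. 24 (1971) 263--284.
\bibitem{XXH} J. Xia, Y. Xi, M.~V. de Hoop, Fast structured eigensolver for discretized
partial differential operators on general meshes, Proc. Project Review, Geo-Mathematical
Imaging Group, Purdue University, 1 (2012) 123--132.
\bibitem{ZZ} A. Zlotnik, I. Zlotnik, On fast Fourier solvers for the tensor product
high-order FEM for a generalized Poisson equation, arXiv:1701.03967.
\end{thebibliography}

\end{document}
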